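\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A direct proof of null controllability with delay]{A direct proof of null controllability for degenerate parabolic equations with a decaying delay term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Ait Benhassi, Fadili and Maniar on the null controllability of a one-dimensional, weakly or strongly degenerate parabolic equation with a time-varying delay. The delay $\tau$ is Lipschitz and bounded away from zero, $\tau'$ stays uniformly below $1$, and the coefficient of the delayed term decays exponentially at the final time $T$ outside the control region. If the control acts only shortly before $T$, the delayed term is a known source, and one duality argument for the equation without delay suffices. The Carleman estimate that this requires is proved in full, for both types of degeneracy at once. The proof lowers the exponent in the decay condition from $4$ to $2$. When the decay holds on the whole interval, it also yields a Dirichlet control at the nondegenerate endpoint.
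\end{abstract}
\maketitle

\section{Introduction}
Let $T>0$, $Q=(0,T)\times(0,1)$, $b,c\in L^\infty(Q)$, and let $\omega\Subset(0,1)$ be a nonempty open interval. This note concerns the controlled equation
\begin{equation}\label{sys:internal}
\begin{cases}
y_t=(a(x)y_x)_x+by+c\,y(t-\tau(t),x)+\mathbf 1_\omega u&\text{in }Q,\\
y(t,0)=0\ \text{(WD)}\quad\text{or}\quad(ay_x)(t,0)=0\ \text{(SD)}&\text{on }(0,T),\\
y(t,1)=0&\text{on }(0,T),\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{ on }(-\tau^*,0)\times(0,1),
\end{cases}
\end{equation}
and its boundary counterpart
\begin{equation}\label{sys:boundary}
\begin{cases}
y_t=(a(x)y_x)_x+by+c\,y(t-\tau(t),x)&\text{in }Q,\\
y(t,0)=0\ \text{(WD)}\quad\text{or}\quad(ay_x)(t,0)=0\ \text{(SD)}&\text{on }(0,T),\\
y(t,1)=v(t)&\text{on }(0,T),\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{ on }(-\tau^*,0)\times(0,1).
\end{cases}
\end{equation}
The data $(y_0,\Theta)$ lie in $M_\tau=L^2(0,1)\times L^2((-\tau^*,0)\times(0,1))$. The coefficient $a$ vanishes at $0$, and the labels WD and SD refer to weak and strong degeneracy (Hypothesis~\ref{hyp:a}).

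\begin{hypothesis}[Delay]\label{hyp:delay}
We have $\tau\in W^{1,\infty}(0,T)$ and $0<\tau_*\le\tau\le\tau^*$, and the map $g(t)=t-\tau(t)$ satisfies $g'\ge\delta_\tau>0$ almost everywhere.
\end{hypothesis}

Null controllability of nondegenerate parabolic equations with delay was obtained by Ammar-Khodja et al.~\cite{A5}. Ait Benhassi, Fadili and Maniar \cite{ABFM} extended their method to \eqref{sys:internal} and \eqref{sys:boundary}. They compute the adjoint of the delay system, which is an advanced equation, and prove an observability inequality for its state and its history term. For this they combine a quoted degenerate Carleman estimate, a Hardy--Poincar\'e inequality, a monotone energy with a moving integration limit, and an absorption argument for the delay integral.

Our proof starts from a different observation. A control that is switched on after time $T-\tau_*$ cannot affect the delayed term before time $T$. That term is then a source determined by the data, so the advanced adjoint, the history observation, the monotone energy and the absorption of the delay integral are all unnecessary. Controlling a parabolic equation with a rapidly decaying source is classical \cite{FI,LTT}, and so is the time cutoff of the free solution that we use (see, for example, \cite{GP}). Allal and Fragnelli \cite{AF} treat degenerate equations with memory through a source problem followed by a fixed point. Here no fixed point is needed.

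What remains is one weighted inequality for the equation without delay, which we prove rather than quote. The computation follows the scheme of Fursikov and Imanuvilov \cite{FI}. Near $x=0$ the spatial weight is that of \cite{ACF,CMV}, and the idea of a single weight whose slope changes sign inside $\omega$ is taken from \cite{AAF,DLV}. Two choices keep the computation short. The identity $\int z^2=-2\int xzz_x$, familiar from Weyl's proof of the uncertainty principle, replaces the Hardy--Poincar\'e inequalities and their case distinctions. A cutoff placed in the multiplier replaces the Caccioppoli inequality. Apart from basic functional analysis, we quote only the standard existence and regularity theory for linear parabolic equations without delay.

We prove the following statements, with the convention $\ln0=-\infty$.

\begin{theorem}[Distributed control]\label{thm:internal}
Let Hypotheses~\ref{hyp:delay} and~\ref{hyp:a} hold, and let
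\begin{equation}\label{cond:decay}
\lim_{t\to T^-}(T-t)^2\ln\|c(t,\cdot)\|_{L^\infty((0,1)\setminus\overline\omega)}=-\infty.
\end{equation}
For each $(y_0,\Theta)\in M_\tau$ there is a control $u$ with
\[
\|u\|_{L^2((0,T)\times\omega)}\le C_T\|(y_0,\Theta)\|_{M_\tau}
\]
that drives the solution of \eqref{sys:internal} to $y(T)=0$.
\end{theorem}

\begin{theorem}[Boundary control]\label{thm:boundary}
Let Hypotheses~\ref{hyp:delay} and~\ref{hyp:a} hold, and let
\begin{equation}\label{cond:decay-bd}
\lim_{t\to T^-}(T-t)^2\ln\|c(t,\cdot)\|_{L^\infty(0,1)}=-\infty.
\end{equation}
For each $(y_0,\Theta)\in M_\tau$ there is a control $v$ with
\[
\|v\|_{L^2(0,T)}\le C_T\|(y_0,\Theta)\|_{M_\tau}
\]
that drives the solution of \eqref{sys:boundary} to $y(T)=0$.
\end{theorem}

The constants $C_T$ depend only on $a,b,c,T,\tau_*,\tau^*,\delta_\tau$ and, in Theorem~\ref{thm:internal}, on $\omega$. In particular, they are uniform over all delays with the same bounds.

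\begin{remark}[Comparison of the assumptions]
Theorems~1.2 and~1.3 of \cite{ABFM} assume \eqref{cond:decay} and \eqref{cond:decay-bd} with $(T-t)^4$ in place of $(T-t)^2$. Those conditions imply ours, so both theorems are recovered in full. A coefficient $c=d(t,x)\exp(-(T-t)^{-p})$ with $d\in L^\infty(Q)$ is admissible here for every $p>2$, compared with $p>4$ there.
\end{remark}

Section~\ref{sec:setting} describes the functional setting. Theorem~\ref{thm:internal} is proved in Section~\ref{sec:internal} and Theorem~\ref{thm:boundary} in Section~\ref{sec:boundary}. Functions are real valued, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, and $C$ denotes a positive constant whose value may vary.

\section{Degeneracy hypothesis and functional setting}\label{sec:setting}

\begin{hypothesis}[Degeneracy]\label{hyp:a}
The function $a\in C([0,1])\cap C^1((0,1])$ vanishes at $0$, is positive on $(0,1]$, and satisfies $xa'(x)\le Ka(x)$ on $(0,1]$. Here $K\in[0,1)$ in the WD case and $K\in[1,2)$ in the SD case.
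\end{hypothesis}

The further conditions imposed on $a$ in the SD case in \cite{ABFM} will not be used. Since $a(x)/x^K$ is nonincreasing,
\begin{equation}\label{eq:a}
a(x)\ge a(1)x^K,\qquad\text{hence}\qquad x/a\in L^1(0,1),\quad x^2/a\in L^\infty(0,1).
\end{equation}

Let $H_a^1$ consist of the functions $z\in L^2(0,1)\cap AC_{\mathrm{loc}}((0,1])$ with $\sqrt a\,z_x\in L^2(0,1)$ and $z(1)=0$. In the WD case $1/a$ is integrable, so these functions belong to $AC([0,1])$, and we also require $z(0)=0$. This is a Hilbert space for the norm $(\|z\|^2+\|\sqrt a\,z_x\|^2)^{1/2}$. Its dual is denoted by $H_a^{-1}$.

If $z\in H_a^1$, then $(xz^2)_x$ is integrable by \eqref{eq:a}. Thus $xz^2$ has a limit at $0$, which must be zero because $z\in L^2(0,1)$. Hence
\begin{equation}\label{eq:weyl}
\lim_{x\to0}xz(x)^2=0,\qquad \int_0^1z^2\,dx=-2\int_0^1xzz_x\,dx.
\end{equation}

Let $Az=(az_x)_x$ on $D(A)=\{z\in H_a^1:az_x\in H^1(0,1)\}$, with the additional condition $(az_x)(0)=0$ in the SD case. Then
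\begin{equation}\label{eq:green}
\langle Az,\phi\rangle=-\int_0^1az_x\phi_x\,dx,\qquad z\in D(A),\ \phi\in H_a^1.
\end{equation}
In the SD case the boundary term at $0$ vanishes by \eqref{eq:weyl}, since $|az_x|\le\sqrt x\,\|Az\|$. The operator $-A$ is the self-adjoint operator associated with the form $\int_0^1az_x\phi_x\,dx$ on $H^1_a$.

We use the following standard facts; see \cite[Chapters III and IV]{Sho}, and \cite{ACF} for degenerate operators. Let $J=(t_0,t_1)\subset(0,T)$, $z_0\in L^2(0,1)$ and $f\in L^2(J\times(0,1))$. The problem
\[
z_t=Az+bz+f,\qquad z(t_0)=z_0,
\]
has a unique solution in $L^2(J;H_a^1)\cap H^1(J;H_a^{-1})\subset C(\overline J;L^2(0,1))$, and
\begin{equation}\label{eq:energy}
\sup_{t\in J}\|z(t)\|+\|z\|_{L^2(J;H_a^1)}\le C\bigl(\|z_0\|+\|f\|_{L^2(J\times(0,1))}\bigr),
\end{equation}
with $C=C(T,\|b\|_\infty)$. If $z_0\in H_a^1$, the solution belongs to
\[
\mathcal R(J)=H^1(J;L^2(0,1))\cap L^2(J;D(A))\subset C(\overline J;H_a^1).
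\]
For every $z\in\mathcal R(J)$, the function $\|\sqrt a\,z_x(t)\|^2$ is absolutely continuous with derivative $-2\langle Az,z_t\rangle$. Reversing time gives the corresponding facts for backward equations.

\section{Distributed control}\label{sec:internal}

\subsection{Well-posedness}
\begin{proposition}\label{prop:well}
Under Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}, for $(y_0,\Theta)\in M_\tau$ and $u\in L^2((0,T)\times\omega)$, problem \eqref{sys:internal} has a unique solution in $L^2(0,T;H_a^1)\cap H^1(0,T;H_a^{-1})$. Writing $(y\circ g)(t,x)=y(g(t),x)$, we have
\[
\|y\|_{L^2(0,T;H_a^1)}+\|y\circ g\|_{L^2(Q)}\le C\bigl(\|(y_0,\Theta)\|_{M_\tau}+\|u\|_{L^2((0,T)\times\omega)}\bigr),
\]
where $C$ depends only on $T,\|b\|_\infty,\|c\|_\infty,\tau_*$ and $\delta_\tau$.
\end{proposition}
\begin{proof}
This is the usual method of steps, as in \cite{ABFM}. Since $-\tau^*\le g(t)\le t-\tau_*$ and $g'\ge\delta_\tau$,
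\[
\int_0^t\|y(g(r))\|^2dr\le\delta_\tau^{-1}\int_{-\tau^*}^{t-\tau_*}\|y(r)\|^2dr.
\]
On each successive interval of length at most $\tau_*$, the delayed term is therefore an $L^2$ source determined and bounded by the history and the previous steps. Solve and apply \eqref{eq:energy} on these $\lceil T/\tau_*\rceil$ intervals in turn.
\end{proof}

\subsection{A Carleman estimate for the equation without delay}
From now on, put
\[
T_\star=\max\{0,T-\tau_*\},\qquad J=(T_\star,T),\qquad
\gamma(t)=\frac1{(t-T_\star)^2(T-t)^2}.
\]
The symbols $\iint$ and $\iint_\omega$ denote integrals over $J\times(0,1)$ and $J\times\omega$.

\begin{lemma}[Weighted observability]\label{lem:obs}
Under Hypothesis~\ref{hyp:a}, there are $R,C>0$, depending only on $a,\omega,\|b\|_\infty$ and $T-T_\star$, such that every solution of
\begin{equation}\label{eq:adjoint}
W_t+AW+bW=0\quad\text{on }J,\qquad W(T)\in H_a^1,
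\end{equation}
satisfies
\[
\iint e^{-2R\gamma}W^2\le C\iint_\omega W^2.
\]
\end{lemma}
\begin{proof}
\textbf{Step A: The weights.}
Fix $\alpha<\beta$ in $\omega$ and $\lambda>\max_{[\beta,1]}|a'|/a$. Choose $h\in C^\infty([0,1])$ equal to $x$ on $[0,\alpha]$ and to $-e^{-\lambda x}$ on $[\beta,1]$, and set
\[
m=2h'-ha'/a.
\]
The function $m$ is continuous on $(0,1]$. It is at least $2-K$ on $(0,\alpha]$ and equals $(2\lambda+a'/a)e^{-\lambda x}>0$ on $[\beta,1]$. Hence there are $\mu>0$ and a nonnegative $\chi\in C_c^\infty(\omega)$ such that
\begin{equation}\label{eq:positive}
m+\chi\ge\mu\quad\text{on }(0,1],\qquad mh^2\ge\mu x^2\quad\text{on }(0,1]\setminus\omega.
\end{equation}
As $|h|\le Cx$, \eqref{eq:a} shows that $h/a$ is integrable and $h^2/a$ is bounded. Let $\psi$ be a primitive of $h/a$ with $\psi\le-1$ on $[0,1]$.

Put $\theta=s\gamma$, where $s\ge1$ will be fixed at the end. Constants are independent of $s$ until then. Since $\gamma$ is bounded away from zero and $|\gamma'|+|\gamma''|\le C\gamma^2$,
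\begin{equation}\label{eq:theta}
1+\theta+|\theta'|+|\theta''|\le Cs^{-1}\theta^2.
\end{equation}

Set $w=e^{\theta\psi}W$. We have $W\in\mathcal R(J)$ and $aw_x=e^{\theta\psi}(aW_x+\theta hW)$. Moreover, $h^2/a$ is bounded and $hW$ vanishes at $x=0$ by \eqref{eq:weyl}. It follows that, for every $k\ge0$, the function $\theta^kw$ belongs to $\mathcal R(J)$ and tends to zero in $H_a^1$ at both ends of $J$. In particular, integration by parts in $t$ produces no boundary terms. By \eqref{eq:weyl} and Young's inequality,
\begin{equation}\label{eq:D}
\iint\theta^2w^2\le D:=\iint\Bigl(\theta aw_x^2+\theta^3\frac{x^2}aw^2\Bigr)<\infty.
\end{equation}

\medskip\noindent\textbf{Step B: The multiplier.}
Define
\[
V=\theta^2\frac{h^2}a-\theta'\psi,\qquad N=w_t-2\theta hw_x-\theta(h'+\chi)w.
\]
Equation \eqref{eq:adjoint} becomes $(Aw+Vw)+N=-(b+\theta\chi)w$. The inequality $4pq\le(p+q)^2$ gives
\begin{equation}\label{eq:upper}
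\iint(Aw+Vw)N\le C\iint w^2+C\iint_\omega\theta^2w^2.
\end{equation}
We compute the two parts of the left side. On $(0,1]$,
\[
-2hw_x\,Aw=-\frac ha\bigl((aw_x)^2\bigr)_x=(m-h')aw_x^2-(haw_x^2)_x.
\]
Integrate over $(\varepsilon,1)$ with $\varepsilon<\alpha$. Both boundary terms are nonnegative, because $h(\varepsilon)>0>h(1)$. Discard them and let $\varepsilon\to0$, using monotone convergence for the term containing $m$, which is positive near $0$. Next use \eqref{eq:green} with $\phi=(h'+\chi)w$, and note that $\iint Aw\,w_t=0$. The result is
\begin{equation}\label{eq:first}
\iint Aw\,N\ge\iint\theta\bigl((m+\chi)aw_x^2+(h''+\chi')aww_x\bigr).
\end{equation}
For the other part, observe that
\[
wN=\tfrac12(w^2)_t-\theta(hw^2)_x-\theta\chi w^2,\qquad
hV_x=(\theta^2m-\theta')\frac{h^2}a.
\]
Integrate by parts, passing to the limit at $x=0$ in the same way. There are no boundary terms, since $V$ is bounded in $x$ and $hw^2$ vanishes at $0$ and $1$. Thus
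\begin{equation}\label{eq:second}
\iint Vw\,N=\iint\Bigl(\theta^3(m-\chi)\frac{h^2}a-2\theta\theta'\frac{h^2}a+\frac12\theta''\psi+\theta\theta'\chi\psi\Bigr)w^2.
\end{equation}

\medskip\noindent\textbf{Step C: Choice of the parameter.}
On $J\times\omega$, every coefficient in \eqref{eq:second} is bounded by $C\theta^3$ in absolute value. Inserting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:upper} and using \eqref{eq:positive}, we obtain
\[
\mu D\le C\iint_\omega\theta^3w^2+C\iint\Bigl(\theta a|ww_x|+\theta|\theta'|\frac{x^2}aw^2+(1+|\theta''|)w^2\Bigr).
\]
The last integral is at most $Cs^{-1/2}D$. This follows from \eqref{eq:theta}, \eqref{eq:D} and
\[
\theta a|ww_x|\le s^{-1/2}\theta aw_x^2+Cs^{1/2}\theta w^2.
\]
Fix $s$ so large that this term is absorbed by the left side. Then
\[
\iint\theta^2e^{2\theta\psi}W^2\le D\le C\iint_\omega\theta^3e^{-2\theta}W^2\le C\iint_\omega W^2.
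\]
Since $\theta$ is bounded away from zero, the lemma follows with $R=s\|\psi\|_\infty$.
\end{proof}

\subsection{Construction of the distributed control}\label{sec:construction}
\begin{proof}[Proof of Theorem~\ref{thm:internal}]
Let $Y$ solve \eqref{sys:internal} with $u=0$, and put $f=c\,(Y\circ g)$. Fix $\zeta\in C^1([0,T])$ equal to $1$ on a neighborhood of $[0,T_\star]$ and to $0$ near $T$. Define
\[
F=(1-\zeta)f-\zeta'Y.
\]
The weight $\gamma$ is bounded on the support of $\zeta'$, and $\gamma\le C(T-t)^{-2}$ on the support of $1-\zeta$. By \eqref{cond:decay}, the function $e^{R\gamma}(1-\zeta)c$ is therefore bounded on $J\times((0,1)\setminus\omega)$. Proposition~\ref{prop:well} yields
\[
\|F\|_{L^2(J\times\omega)}+\|e^{R\gamma}F\|_{L^2(J\times((0,1)\setminus\omega))}\le C\|(y_0,\Theta)\|_{M_\tau}.
\]
Apply the Cauchy--Schwarz inequality inside and outside $\omega$, and then Lemma~\ref{lem:obs}. For every solution $W$ of \eqref{eq:adjoint},
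\[
\Bigl|\iint FW\Bigr|\le C_T\|(y_0,\Theta)\|_{M_\tau}\|W\|_{L^2(J\times\omega)}.
\]
Thus $W|_{J\times\omega}\mapsto-\iint FW$ is a well-defined bounded linear functional on a subspace of $L^2(J\times\omega)$. The Hahn--Banach and Riesz theorems provide $u\in L^2(J\times\omega)$, of norm at most $C_T\|(y_0,\Theta)\|_{M_\tau}$, such that $\iint(F+\mathbf 1_\omega u)W=0$ for all these $W$. Let $z$ solve
\[
z_t=Az+bz+F+\mathbf 1_\omega u\quad\text{on }J,\qquad z(T_\star)=0.
\]
Then $\langle z(T),W(T)\rangle=\iint(F+\mathbf 1_\omega u)W=0$ for every $W(T)\in H_a^1$, so $z(T)=0$.

Extend $u$ and $z$ by zero to $[0,T_\star]$. Set $y=\zeta Y+z$ on $[0,T]$, and $y=\Theta$ for negative times. Since $Y_t=AY+bY+f$, we have
\[
y_t=Ay+by+f+\mathbf 1_\omega u,\qquad y(0)=y_0,\qquad y(T)=0.
\]
Finally, $y=Y$ up to time $T_\star$, and $g(t)\le T-\tau_*\le T_\star$ on $[0,T]$. Hence $f=c\,(y\circ g)$, and $y$ is the solution of \eqref{sys:internal} with control $u$. The delay entered the constants only through $T_\star$ and Proposition~\ref{prop:well}, which gives the stated uniformity.
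\end{proof}

\begin{remark}
This construction does not depend on how Lemma~\ref{lem:obs} is proved. With the inequality of \cite[Lemma~3.4]{ABFM}, whose time weight is $\gamma^2$, the same lines give the theorem with exponent $4$. They replace Proposition~3.2 and Lemmas~3.5 and~3.6 of that paper.
\end{remark}

\section{Boundary control by extension}\label{sec:boundary}
As in \cite{ABFM}, problem \eqref{sys:boundary} is understood variationally. A solution is a function $y\in C([0,T];L^2(0,1))$ with $\sqrt a\,y_x\in L^2(Q)$ that takes the prescribed initial, history and Dirichlet values and satisfies
\[
\frac d{dt}\langle y,\phi\rangle+\int_0^1ay_x\phi_x\,dx=\langle by+c\,(y\circ g),\phi\rangle,\qquad\phi\in H_a^1.
\]
It is unique, because the difference of two solutions solves \eqref{sys:internal} with zero data and zero control. We use the classical enlargement of the domain, as \cite{ABFM} does, with a simpler extension of $a$.

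\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Put $q=a'(1)/a(1)\le K$, and define $a(x)=a(1)x^q$ for $1<x\le2$. The extended coefficient is positive and $C^1$ on $(0,2]$, and it satisfies $xa'\le Ka$ there. Extend $b,c,y_0,\Theta$ by zero for $1<x<2$.

Consider \eqref{sys:internal} on $(0,2)$, with control region $(4/3,5/3)$ and the homogeneous Dirichlet condition at $x=2$. The substitution $x=2\xi$ gives a problem on $(0,1)$ whose diffusion coefficient $a(2\xi)/4$ satisfies Hypothesis~\ref{hyp:a} with the same $K$. Condition \eqref{cond:decay} for this problem follows from \eqref{cond:decay-bd}. By Theorem~\ref{thm:internal} and Proposition~\ref{prop:well}, there is a controlled solution $\widetilde y$ with
\[
\widetilde y(T)=0,\qquad\int_0^T\!\!\int_0^2a\widetilde y_x^2\,dx\,dt\le C\|(y_0,\Theta)\|_{M_\tau}^2.
\]
Testing against elements of $H_a^1$ extended by zero shows that its restriction to $(0,1)$ solves \eqref{sys:boundary} with
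\[
v(t)=\widetilde y(t,1)=-\int_1^2\widetilde y_x(t,x)\,dx.
\]
Since $a$ has a positive minimum on $[1,2]$, we get $\|v\|_{L^2(0,T)}\le C_T\|(y_0,\Theta)\|_{M_\tau}$.
\end{proof}

\section{Conclusion}
Under Hypotheses~\ref{hyp:delay} and~\ref{hyp:a}, steering \eqref{sys:internal} to zero can be done by solving a control problem without delay on $(T_\star,T)$. The lower bound on $\tau$ makes the source of that problem independent of the control, and the lower bound on $g'$ makes it square integrable. The decay condition \eqref{cond:decay} gives it the weighted bound needed for duality. We do not claim that the exponent $2$ in this condition is optimal.

\end{document}
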